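# Wide ReLU Networks Trained with Noise Injection Are Silent Without the Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise injection perturbs the weights during training, and the perturbation is removed at test time. We ask what a wide one-hidden-layer ReLU network predicts after this removal. Perturbing all weights is known to make the variance explode with the width at initialization. We show that at the optimum the variance vanishes instead, because neurons move below threshold and use the noise to transmit the signal. For normalized inputs with a bias and any data distribution, the noisy network converges to the Bayes predictor while the noise-free network converges to zero. On finite samples, we find the exact rate of the optimal loss and show that the noise-free outputs are exactly zero at polynomial width. For balanced binary labels on independent inputs, we locate a sharp transition at width $\kappa_*/\sigma^2$, where $\sigma$ is the noise level and $\kappa_*\approx15.1$. We also prove that gradient flow reaches such networks in two settings.

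## 1 Introduction

Orvieto, Raj, Kersting and Bach (2023) study the loss $R_\sigma$ obtained by adding Gaussian noise of size $\sigma$ to every weight. At fixed width and small $\sigma$, they show that the noise acts as a penalty on the Jacobian of the predictions. At large width, they find that a higher-order term explodes, and they recommend perturbing one layer at a time.

Their explosion is computed for weights at the scale of the initialization. For a linear network with one hidden layer, the exploding term is constant and does not move the minimizers. For a ReLU network it depends on the weights, so training can react to it. Moreover, $R_\sigma$ evaluates only perturbed networks, whereas the network that is deployed is unperturbed. This leads to three questions:

1. Does the variance of a wide network still explode once its weights are optimized?
2. What does the optimized network predict when the noise is removed, and how does this depend on the width?
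3. Does gradient flow find such networks?

We answer them for one hidden layer of width $m$ and the square loss:

1. In Section 3, we show that the optimal variance tends to zero, the regularization disappears, and the noise-free network tends to zero. On finite samples, we give a geometric condition under which the optimal loss decays exactly as $\sigma^2\sqrt{2/\log m}$ times the mean absolute label, together with a converse.
2. In Section 4, we show that at polynomial width every neuron of every near-minimizer is inactive on every training input. In a solvable case, the noise-free margin equals $(1-m\sigma^2/\kappa_*)_+$ in the small-noise limit.
3. In Section 5, we show that gradient flow from the standard initialization silences a wide network almost immediately on nonnegative data. For orthonormal inputs and positive labels, it silences the network permanently from every initialization.

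### 1.1 Related work

**Noise and flatness.** The closest work is Orvieto et al. (2023). Dauphin et al. (2024) point out that weight noise also penalizes a part of the Hessian that the Jacobian penalty omits. Wen et al. (2023) prove the bound $\|\nabla_wf_w(x)\|^2\ge2\|x\||f_w(x)|$, and attain it with one neuron per input when the inputs are extreme points. We borrow their construction, and our inequality (3) is a finite-noise analogue of their bound. These works rely on local expansions or on the Hessian. Our neurons lie within a few noise standard deviations of the ReLU kink, where neither describes $R_\sigma$.

**Useful noise.** The transmission of a subthreshold signal by noise is called stochastic resonance. Collins et al. (1995) studied it for sums of many units. Eckstein and Srinivasan (2026) report that recurrent networks trained with noise can perform best at a nonzero noise level. They also discuss how noise can save effort in crossing thresholds. To our knowledge, it has not been shown that minimizing $R_\sigma$ forces this mechanism, and no critical width or rate was known.

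**Trivial predictors.** Coker et al. (2022) show that wide mean-field Bayesian networks with odd activations ignore the data. There, a prior makes the *mean* prediction trivial. Here there is no prior, and the mean prediction fits the data.

## 2 Gaussian perturbations without Taylor expansions

All inputs lie in $\mathbb R^d$ and have unit norm. For $w=(a_j,b_j)_{j\le m}$ and a standard Gaussian vector $\varepsilon$, let
$$f_w(x)=\sum_{j=1}^m a_j(b_j^\top x)_+,\qquad R_\sigma(w)=\tfrac12\,\mathbb E\big(y-f_{w+\sigma\varepsilon}(x)\big)^2 .$$
We call $f_w$ the *noise-free network* and $\bar f_w=\mathbb E_\varepsilon f_{w+\sigma\varepsilon}$ the *mean network*. Infima of $R_\sigma$ are taken at width $m$. They need not be attained, so we state results for near-minimizers.

**Exact moments.** For $Z\sim N(0,1)$, define
$$p(\mu)=\mathbb P(\mu+Z>0),\quad g(\mu)=\mathbb E(\mu+Z)_+,\quad q(\mu)=\mathbb E(\mu+Z)_+^2,\quad v=q-g^2 .$$
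Put $\alpha_j=a_j/\sigma$ and $\mu_j=b_j^\top x/\sigma$. By independence,
$$\bar f_w(x)=\sigma^2\sum_j\alpha_jg(\mu_j),\qquad \operatorname{Var}_\varepsilon f_{w+\sigma\varepsilon}(x)=\sigma^4\sum_jc(\alpha_j,\mu_j),\tag{1}$$
where $c(\alpha,\mu)=\alpha^2v(\mu)+q(\mu)$. We call $\alpha g(\mu)$ the *mean* of a neuron and $c(\alpha,\mu)$ its *cost*. A neuron is *active* on $x$ if $\mu\ge0$.

**Active neurons are expensive.** Lemma 1 in Appendix A shows that $vq>g^2$ on $[0,\infty)$. Hence
$$c(\alpha,\mu)\ge2|\alpha|\sqrt{vq}\ge2|\alpha|g\ge2|\alpha|\mu\qquad(\mu\ge0).\tag{2}$$
Summing over the active neurons gives, at every width,
$$\operatorname{Var}_\varepsilon f_{w+\sigma\varepsilon}(x)\ge2\sigma^2|f_w(x)|.\tag{3}$$

**Inactive neurons are cheap.** Let $\phi$ be the Gaussian density. We have $\mathbb E(Z-\tau)_+^k=\phi(\tau)\tau^{-k-1}\int_0^\infty u^ke^{-u-u^2/(2\tau^2)}du$. So, as $\tau\to\infty$,
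$$p(-\tau)\sim\frac{\phi(\tau)}\tau,\qquad g(-\tau)\sim\frac{\phi(\tau)}{\tau^2},\qquad v(-\tau)\sim q(-\tau)\sim\frac{2\phi(\tau)}{\tau^3}.\tag{4}$$
A neuron with $(\alpha,\mu)=(1,-\tau)$ therefore pays about $4/\tau$ per unit of mean, while an active neuron pays at least $2$. Its mean is small, so only a wide network can benefit.

## 3 Networks with infinite widths

### 3.1 Vanishing variance

Let $f^*(x)=\mathbb E[y\mid x]$ and $R^*=\frac12\mathbb E(y-f^*(x))^2$.

**Theorem 1.** *Assume that (a) one coordinate of $x$ is a nonzero constant, and (b) $\mathbb Ey^2<\infty$. Fix any $\sigma>0$. Then $\inf R_\sigma\to R^*$ as $m\to\infty$. Moreover, whenever $R_\sigma(w_m)-\inf R_\sigma\to0$,*
$$\mathbb E\big(f_{w_m+\sigma\varepsilon}(x)-f^*(x)\big)^2\to0\qquad\text{and}\qquad\mathbb E|f_{w_m}(x)|\to0 .$$

The proof is in Appendix B. A single noisy forward pass is asymptotically Bayes optimal, and a noise-free pass returns zero. The distribution is arbitrary, so more data does not help.

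The Jacobian penalty behaves differently. By the bound of Wen et al., the penalized risk is at least $R^*+\frac12\|f_w-f^*\|_{L^2}^2+\sigma^2\|f_w\|_{L^1}$ wherever the Jacobian is defined. This stays away from $R^*$ at all widths unless $f^*=0$.

### 3.2 Exact rate on a finite sample

Now take the empirical distribution of $(x_i,y_i)_{i\le n}$, with distinct inputs. Call $x_i$ *exposed* if some $u$ satisfies $u^\top x_i=0$ and $u^\top x_k<0$ for all $k\ne i$.

Linearly independent inputs are all exposed. So are inputs with a nonzero constant coordinate, for any $n$ and $d$, since $x\mapsto x_i^\top x-1$ is then a linear form on the data.

**Theorem 2.** *Fix the sample and $\sigma>0$. If all inputs are exposed, then as $m\to\infty$,*
$$\inf R_\sigma=(1+o(1))\,\sigma^2\,\frac{\|y\|_1}{n}\sqrt{\frac2{\log m}} .$$
*If some input with a nonzero label is not exposed, then $\inf R_\sigma$ is bounded away from zero uniformly in $m$.*

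### 3.3 Layer-wise perturbations

Let $\tilde R_\sigma$ be the layer-wise loss of Orvieto et al., which adds noise of size $\sqrt2\sigma$ to one uniformly chosen layer. When only the output layer is perturbed, the mean prediction is $f_w$. Hence
$$\tilde R_\sigma(w)-R^*\ge\tfrac14\|f_w-f^*\|_{L^2}^2 .$$
Suppose that $f^*$ is a finite network, and pad it with zero neurons. These output zero under either perturbation, and the ReLU is Lipschitz, so $\inf\tilde R_\sigma-R^*=O(\sigma^2)$ uniformly over larger widths. Every point within $O(\sigma^2)$ of the infimum then satisfies $\|f_w-f^*\|_{L^2}=O(\sigma)$.

This gives a second reason to perturb one layer at a time in this model: half of the steps evaluate the hidden layer that will be deployed.

## 4 Networks with finite widths

Theorem 2 and inequality (3) give only a logarithmic decay of the noise-free outputs. In fact, these outputs become exactly zero at polynomial width.

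**Theorem 3.** *There is a universal constant $C$ with the following property. Assume that (a) all inputs are exposed, (b) $m\ge Cn(1+\|y\|_1/\sigma^2)$, and (c) $R_\sigma(w)\le\inf R_\sigma+\sigma^4/(32n)$. Then $b_j^\top x_i<0$ for all $i,j$. In particular, $f_w$ vanishes on the convex cone generated by the inputs, while*
$$\sum_i\big(y_i-\bar f_w(x_i)\big)^2\le3\sigma^2\|y\|_1+\sigma^4 .$$

The next result shows that the scale $m\asymp\sigma^{-2}$ is sharp and describes the whole transition. By Lemma 2 in Appendix A, $g^2/v-q$ has a unique maximizer $\mu_*<0$. Define
$$\kappa_*=2v(\mu_*)/g(\mu_*)^2 .$$
Numerically, $\mu_*\approx-0.845$ and $\kappa_*\approx15.1$. These values are not used in the proofs.

**Theorem 4.** *Fix a sample in which (a) the inputs are linearly independent, and (b) half of the labels are $1$ and half are $-1$. Let $\sigma\to0$ with $m\ge2$ and $m\sigma^2\to\kappa\in[0,\infty)$. If $R_\sigma(w)\le\inf R_\sigma+o(\sigma^2)$, then $\bar f_w(x_i)\to y_i$ for all $i$, and*
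$$\lim\frac1n\sum_iy_if_w(x_i)=\lim\frac1n\sum_i|f_w(x_i)|=\Big(1-\frac\kappa{\kappa_*}\Big)_+ .$$

Both theorems are proved in Appendix C. The fixed-width regime corresponds to $\kappa=0$, and every $\kappa>0$ changes the noise-free predictions at order one. The constant $\kappa_*$ depends neither on $n$ nor on the inputs. For $\sigma=0.05$, the asymptotic formula gives a critical width of about $6000$.

## 5 Gradient flow

We now consider $\dot w=-\nabla R_\sigma(w)$ on a finite sample. Proofs are in Appendix D. The first result uses the initialization scale of Orvieto et al. and allows arbitrary labels.

**Theorem 5.** *Fix the sample, $\sigma,\eta>0$ and $0<t_1<t_2$. Initialize independently with $a_j\sim N(0,1/m)$ and $b_j\sim N(0,I/(md))$. With probability tending to one as $m\to\infty$, for all $t\in[t_1,t_2]$ the network $f_{w(t)}$ vanishes on*
$$\Big\{x:\ \|x\|=1,\ \ \min_ix^\top x_i\ge0,\ \ \sum_ix^\top x_i\ge\eta\Big\}.$$

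For data with nonnegative entries, this covers the training inputs and every test input that overlaps one of them. The second result holds for all large times and requires no randomness.

**Theorem 6.** *There is a universal constant $C$ with the following property. Assume that (a) the inputs are orthonormal, (b) the labels are positive, and (c) $m\ge C\|y\|_1/\sigma^2$. Then, from every initialization and for all sufficiently large $t$,*
$$f_{w(t)}(x_i)=0\qquad\text{and}\qquad|\bar f_{w(t)}(x_i)-y_i|\le2\sigma^2\qquad\text{for all }i .$$

## 6 Conclusion

A wide ReLU network can remove the variance of full perturbations by moving its neurons below threshold, after which it depends on the noise to produce any output. Such a network should be evaluated through its mean (1), which amounts to replacing the ReLU by $u\mapsto\sigma g(u/\sigma)$.

Our results do not cover (a) deeper networks, (b) gradient descent with sampled perturbations, or (c) the long-time behavior of gradient flow on general data. Each is a natural next question.

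# Supplementary Materials

## A Gaussian moments

Integration by parts gives
$$g=\phi+\mu p,\quad q=p+\mu g,\quad g'=p,\quad q'=2g,\quad v'=2g(1-p).$$
We also have $g(\mu)-g(-\mu)=\mu$, $v\le1$ and $q\le1+\mu^2$. Put $z=g^2/v$. Cauchy–Schwarz gives $g^2\le pq$, so
$$z\le p/(1-p),\qquad\text{and in particular } z\le1\text{ for }\mu\le0.\tag{5}$$

Let $r=g/p$ and $s^2=q/p-r^2$ be the mean and variance of $\mu+Z$ conditioned to be positive. With $h=\phi/p=r-\mu$, the identities above yield
$$r'=s^2=1-rh,\qquad(s^2)'=h(r^2-s^2),\qquad v=ps^2+p(1-p)r^2.\tag{6}$$
Since $q>0$, we have $r(-\tau)<1/\tau$ for $\tau>0$. By (4), $r(-\tau)\sim s(-\tau)\sim1/\tau$.

**Lemma 1.** *The functions $r$, $s$ and $r/s$ are strictly increasing, and $r/s>1$. Moreover, $vq>g^2$ on $[0,\infty)$.*

*Proof.* The monotonicity statements are classical, and we include a short argument. By (6), $r$ increases. Let $\pi_\mu$ be the density of the conditioned variable divided by $r$. It has mean $1$ and variance $s^2/r^2$, and it is proportional to $\exp(\mu ru-r^2u^2/2)$ on $u>0$. For $\mu<\mu'$,
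$$0<\int(\pi_\mu-\pi_{\mu'})\log\frac{\pi_\mu}{\pi_{\mu'}}=\frac{r(\mu')^2-r(\mu)^2}2\Big(\frac{s^2}{r^2}(\mu)-\frac{s^2}{r^2}(\mu')\Big).$$
So $r/s$ increases from its limit $1$ at $-\infty$. Then $s$ increases by (6).

At zero, $vq-g^2=(\pi-3)/(4\pi)>0$. Using $v-p=-g(\mu)g(-\mu)$, we get
$$(vq-g^2)'=2g\big[(1-p)q+v-p\big]=2g^2(1-p)\big[q/g-r(-\mu)\big].$$
For $\mu\ge0$ this is nonnegative, because $q/g\ge r(\mu)\ge r(-\mu)$. ∎

**Lemma 2.** *The function $z-q$ has a unique maximizer $\mu_*$ on $\mathbb R$. It satisfies $\mu_*<0$, and the maximum is positive.*

*Proof.* The function is negative on $[0,\infty)$ by Lemma 1. By (4), it tends to zero from above at $-\infty$. Its derivative is $2g(\Lambda^{-2}-1)$, where $\Lambda=v/(ps)$. We have $\Lambda(-\infty)=0$ and $\Lambda(0)=(1-1/\pi)/\sqrt{1-2/\pi}>1$. It suffices to show that $\Lambda-1$ has finitely many roots on $(-\infty,0)$ and changes sign only once there.

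At a root, (6) gives $(1-p)r^2=s(1-s)$, and hence $v'/v=2(1-s)/r$. Therefore
$$\Lambda'=\frac{v'}v-h-\frac{s'}s=\frac{1-s}{2r}\Big[4-(1+s)\Big(1+\frac{r^2}{s^2}\Big)\Big].$$
Here $s<1$, and the bracket is strictly decreasing by Lemma 1. At the largest negative root we have $\Lambda'\ge0$, so $\Lambda'>0$ at every smaller root. Two such smaller roots would have a root with $\Lambda'\le0$ between them. Thus there is at most one smaller root, and $\Lambda\ge1$ between the first root and $0$. ∎

## B Appendix for Section 3 (infinite widths)

### B.1 Proof of Theorem 1

By the bias–variance decomposition and (3),
$$R_\sigma(w)-R^*=\tfrac12\mathbb E\big(f_{w+\sigma\varepsilon}(x)-f^*(x)\big)^2\ge\sigma^2\,\mathbb E|f_w(x)| .$$
So it suffices to prove that $\inf R_\sigma\to R^*$.

By the Stone–Weierstrass theorem, functions $\psi(x)=\sum_{k\le K}\gamma_k\exp(\theta_k^\top x)$ are dense in $L^2$ of the input distribution. Fix such a function. Let $N=\lfloor m/K\rfloor$ and define $\tau$ by $Ng(-\tau)=1$, so that $\tau\to\infty$. For each $k$, use $N$ neurons with
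$$\alpha=\gamma_k/\sigma^2,\qquad\mu(x)=-\tau+\theta_k^\top x/\tau .$$
The constant coordinate makes this choice possible. Give the fewer than $K$ remaining neurons $\alpha=0$ and $\mu=-\tau$.

By (4), $Ng(\mu(x))\to\exp(\theta_k^\top x)$ and $Nq(\mu(x))=O(1/\tau)$, uniformly on the sphere. By (1), $\bar f_w\to\psi$ uniformly and the variance is $O(1/\tau)$. Hence $\limsup(\inf R_\sigma-R^*)\le\frac12\|\psi-f^*\|_{L^2}^2$, which can be made arbitrarily small. ∎

### B.2 Notation for finite samples

Write $\mu_{ij}=b_j^\top x_i/\sigma$, $g_{ij}=g(\mu_{ij})$, and similarly for the other functions. With $Y=y/\sigma^2$, equation (1) gives
$$F:=\frac{2n}{\sigma^4}R_\sigma=\|\rho\|^2+\sum_{i,j}c(\alpha_j,\mu_{ij}),\qquad\rho_i=Y_i-\sum_j\alpha_jg_{ij}.$$

Suppose that $u$ exposes $x_i$, and take $b=\sigma\mu x_i+Tu$ with $T\to\infty$. This neuron has any prescribed $(\alpha,\mu)$ on $x_i$, while its mean and cost tend to zero on all other inputs. We call the limit a *private neuron*. Taking $\alpha=0$ and $\mu\to-\infty$ switches a neuron off altogether. Upper bounds on $\inf F$ may therefore use private neurons, and may use fewer than $m$ neurons.

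### B.3 Proof of Theorem 2

If $y=0$ and all inputs are exposed, then $\inf F=0$. We assume $y\ne0$.

**Upper bound.** Give each input with $y_i\ne0$ a group of $N=\lfloor m/n\rfloor$ private neurons $(\operatorname{sign}y_i,-\tau_i)$, where $Ng(-\tau_i)=|Y_i|$. Then $\rho=0$ and $\tau_i\sim\sqrt{2\log m}$. By (4),
$$\inf F\le(4+o(1))\|Y\|_1/\sqrt{2\log m}.$$

**Lower bound.** Define $\tau$ by $mp(-\tau)=1$, so that $\tau\sim\sqrt{2\log m}$. By (4) and Lemma 1,
$$\lambda:=\inf_{\mu\ge-\tau}\sqrt{vq}/g\ge(2-o(1))/\tau .$$
Pairs with $\mu_{ij}\ge-\tau$ satisfy $|\alpha_j|g_{ij}\le c(\alpha_j,\mu_{ij})/(2\lambda)$. For each $i$, Cauchy–Schwarz and (5) bound the sum over the remaining pairs:
$$\Big(\sum|\alpha_j|g_{ij}\Big)^2\le\sum\alpha_j^2v_{ij}\sum z_{ij}\le2F .$$
Therefore $\|Y\|_1\le n(1+\sqrt2)\sqrt F+F/(2\lambda)$ for every $w$. Since $\inf F\to0$, this matches the upper bound. Multiplying by $\sigma^4/(2n)$ gives the stated rate.

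**Converse.** Suppose that $x_i$ is not exposed. Then zero lies in the convex hull of the projections of the other inputs onto $x_i^\perp$. So some convex combination of the other inputs equals $\gamma x_i$. We have $\gamma<1$, because the inputs are distinct unit vectors.

Consequently, if $\mu_{ij}<0$, some $k$ has $\mu_{kj}\ge\gamma_+\mu_{ij}$. By (4), there is $c_0\in(0,1]$ such that $v(\gamma_+\mu)\ge c_0g(\mu)$ for all $\mu\le0$. Since $c\ge2|\alpha|v$ and $v$ increases,
$$\sum_kc(\alpha_j,\mu_{kj})\ge2c_0|\alpha_j|g_{ij}.$$
By (2), this also holds when $\mu_{ij}\ge0$. Hence $|Y_i|\le\sqrt F+F/(2c_0)$ at every width. ∎

## C Appendix for Section 4 (finite widths)

A single neuron can produce any mean $o$ at cost at most
$$2|o|+1.\tag{7}$$
To see this, take $\mu=\sqrt{|o|}$ and $\alpha=o/g(\mu)$, and use $g\ge\mu$, $v\le1$ and $q\le1+\mu^2$.

**Lemma 3.** *There is a universal $K$ such that, on a single input, any active neuron can be replaced by at most $K$ neurons with the same total mean and a total cost smaller by at least $1/4$.*

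*Proof.* By symmetry, assume that its mean $o$ is nonnegative. Its cost satisfies $c\ge\max(2o,1/2)$, by (2) and $q(0)=1/2$.

By (4), there is $\tau_0$ such that $2q\le g$ on $(-\infty,-\tau_0]$. A neuron with $\alpha=1$ can thus produce any mean in $(0,g(-\tau_0)]$ at a cost no larger than that mean. Using at most $K-1=\lceil2/g(-\tau_0)\rceil$ such neurons, the same holds for every mean in $[0,2]$.

If $o\le2$, the new cost is at most $o\le c/2\le c-1/4$. If $o>2$, produce a mean of $2$ in this way and the remainder by (7). The cost is then at most $2+2(o-2)+1\le c-1$. ∎

### C.1 Proof of Theorem 3

Use one private neuron as in (7) when $|Y_i|>1$, and none otherwise. This shows that $\inf F\le3\|Y\|_1$. Assumption (c) reads $F(w)\le\inf F+1/16$. Thus $F(w)\le B:=3\|Y\|_1+1$, which gives the bound on the residuals.

**Freeing neurons.** We use Maurey's sampling argument (Pisier, 1981). A neuron that is active on some input costs at least $1/2$. Hence the number $N$ of neurons inactive on all inputs is at least $m-2B$.

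Let $k=n+K$. Delete $k$ of these $N$ neurons uniformly at random, and multiply the output weights of the other $N-k$ by $N/(N-k)$. The multipliers $\xi_j$ have mean $1$, variance $\nu=k/(N-k)$ and pairwise covariance $-\nu/(N-1)$. Therefore, by (5),
$$\mathbb E\Big(\sum_j(\xi_j-1)\alpha_jg_{ij}\Big)^2\le2\nu\sum_j\alpha_j^2g_{ij}^2\le2\nu\sum_j\alpha_j^2v_{ij},$$
where the sums run over the $N$ neurons.

The expected increase of $\|\rho\|^2$ is thus at most $2\nu B$, and that of the costs is at most $\nu B$. For large enough $C$, assumption (b) gives $N-k\ge m/2$ and $3\nu B\le1/8$. Some outcome therefore frees $k$ neurons while increasing $F$ by at most $1/8$.

**Using them.** Suppose that $\mu_{ij}\ge0$ for some pair. Split neuron $j$ into $n$ private neurons $(\alpha_j,\mu_{lj})$, $l\le n$, which leaves $F$ unchanged. Apply Lemma 3 to the private neuron of $x_i$. The result has at most $m$ neurons, so $\inf F\le F(w)+1/8-1/4$. This contradicts (c). ∎

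### C.2 Proof of Theorem 4

For $\lambda\in(0,1]$, define
$$\ell_\lambda(\alpha,\mu)=c(\alpha,\mu)-2\lambda\alpha g=v\,(\alpha-\lambda g/v)^2+q-\lambda^2z .$$
For $\lambda\ge0$, let $\Gamma(\lambda)=\sup_{\mu\le0}(\lambda^2z-q)$. By (4), for $\lambda>0$ this supremum is positive and attained on a compact set, locally uniformly in $\lambda$.

By Lemma 1, $\min\ell_\lambda=-\Gamma(\lambda)$ for $\lambda\in(0,1]$. A minimizer $(\alpha,\mu)$ has mean $o=\lambda z(\mu)$ and cost $2\lambda o-\Gamma(\lambda)$. By Lemma 2, $\ell_1$ has a unique minimizer $(\alpha_*,\mu_*)$, whose mean is $z_*=2/\kappa_*$.

**Lower bound.** Call $(i,j)$ *aligned* if $y_i=\operatorname{sign}\alpha_j$, with $\operatorname{sign}0=1$. Exactly $mn/2$ pairs are aligned. Define
$$\Delta_{ij}=\ell_\lambda(y_i\alpha_j,\mu_{ij})+\Gamma(\lambda)\mathbf 1_{(i,j)\text{ aligned}}\ \ge0 .$$
Summing $\rho_i^2\ge2\lambda y_i\rho_i-1$ over $i$ gives
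$$\frac{\sigma^2F}n\ge2\lambda-\frac\kappa2\Gamma(\lambda)+\frac{\sigma^2}n\sum_{i,j}\Delta_{ij}-o(1).\tag{8}$$

In each case below, we choose $\lambda$ and construct networks with $\sigma^2F/n\to2\lambda-\kappa\Gamma(\lambda)/2$. For every sequence in the theorem, it follows that $R_\sigma\to0$, hence $\bar f_w(x_i)\to y_i$, and that
$$\sigma^2\sum_{i,j}\Delta_{ij}\to0.\tag{9}$$
Linear independence lets us prescribe all the $\mu_{ij}$. We assign $\lfloor m/2\rfloor$ neurons to each class. Each neuron has the sign of its class, a common value of $\mu$ on that class, and $\mu\to-\infty$ on the other class.

**The case $\kappa\le\kappa_*$.** Take $\lambda=1$. In each class, put all neurons but one at $(\alpha_*,\mu_*)$. If necessary, switch off $o(\sigma^{-2})$ of them so that their total mean is at most $\sigma^{-2}$. The last neuron supplies the remainder by (7). This attains (8) asymptotically.

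Since $g(\mu)-\mu_+=g(-|\mu|)$, we have
$$\frac1n\sum_iy_i\big(\bar f_w(x_i)-f_w(x_i)\big)=\frac{\sigma^2}n\sum_{i,j}y_i\alpha_jg(-|\mu_{ij}|).\tag{10}$$
Non-aligned pairs have $\Delta_{ij}\ge2|\alpha_j|g_{ij}$. By (9), their contributions to (10) and to $f_w$ tend to zero.

For aligned pairs, we claim that for every $\epsilon>0$ there is $C_\epsilon$ such that
$$\big|\alpha g(-|\mu|)-z_*\big|\le\epsilon+C_\epsilon\Delta\qquad\text{for all }\alpha\ge0,\ \mu\in\mathbb R,\tag{11}$$
where $\Delta=\ell_1(\alpha,\mu)+\Gamma(1)$. Indeed, $\Delta\to0$ forces $(\alpha,\mu)\to(\alpha_*,\mu_*)$, which handles small $\Delta$. In general, $\alpha\le g/v+\sqrt{\Delta/v}$. Both $g(-|\mu|)g/v$ and $g(-|\mu|)/\sqrt v$ are bounded on $\mathbb R$, so $\alpha g(-|\mu|)\le C(1+\Delta)$. This handles the other values of $\Delta$.

By (9) and (11), expression (10) tends to $\kappa z_*/2=\kappa/\kappa_*$. This proves the limit of the margin. The mean absolute output has the same limit, because non-aligned contributions vanish.

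**The case $\kappa>\kappa_*$.** Let $\lambda$ maximize $2\lambda-\kappa\Gamma(\lambda)/2$ on $[0,1]$. Since $0\le\Gamma(\lambda)\le\lambda^2$ by (5), we have $\lambda>0$.

By Danskin's formula, the subdifferential of the convex function $\Gamma$ at $\lambda>0$ is the convex hull of the values $2\lambda z(\mu)$ at the maximizers $\mu$. In particular $\Gamma'(1)=2z_*$. As $\kappa z_*>2$, we get $\lambda<1$. Optimality of $\lambda$ then says that $2/\kappa$ is a convex combination of the means of two minimizers of $\ell_\lambda$.

Use these two types of neurons, in the corresponding proportions, in each class. Their total mean is $(1+o(1))\sigma^{-2}$. Rescaling their output weights by $1+o(1)$ makes $\rho=0$ and attains (8) asymptotically.

Finally, (2) gives $\Delta_{ij}\ge2(1-\lambda)|\alpha_j|(\mu_{ij})_+$ for every pair. By (9), $f_w(x_i)\to0$ for all $i$. ∎

## D Appendix for Section 5 (gradient flow)

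Let $\theta_j=(\alpha_j,\beta_j)=(a_j,b_j)/\sigma$. After multiplying time by $\sigma^2/n$, the flow is $\dot\theta=-\frac12\nabla F$. Since $F$ is smooth and nonnegative, the flow exists for all times and $\int_0^\infty\|\dot\theta\|^2<\infty$.

### D.1 Proof of Theorem 5

For one neuron, let $G(\alpha,\beta)=(\alpha g(\beta^\top x_i))_{i\le n}$, let $J$ be the Jacobian of $G$, and let $V(\alpha,\beta)=\frac12\sum_ic(\alpha,\beta^\top x_i)$. Then
$$\dot\theta_j=J(\theta_j)^\top\rho-\nabla V(\theta_j).$$
Let $\theta_0=(0,\beta_0)$ solve $\dot\theta_0=-\nabla V(\theta_0)$ from the origin, so that $\dot\beta_0=-\sum_ig(\beta_0^\top x_i)x_i$. On the set of inputs and the time interval in the theorem, $\beta_0^\top x$ is bounded above by a negative constant. It therefore suffices to show that $\delta_j=\theta_j-\theta_0$ tends to zero, uniformly in $j$ and on any fixed interval $[0,T]$.

Put $D=\sum_j\|\delta_j\|^2$. For large $C_0$ and $m$, the initialization satisfies $D+|\sum_j\alpha_j|\le C_0$ and $\max_j\|\delta_j\|\le m^{-1/4}$ with probability arbitrarily close to one. We work on this event, on which $\rho(0)$ is also bounded.

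Stop the flow at time $T$, or earlier if $\max_j\|\delta_j\|=1$ or $\|\rho\|+D=M$. The number $M$ is chosen below. Constants $C$ do not depend on $m$ or $M$, and constants $C_M$ do not depend on $m$.

**Individual neurons stay close.** Let $g_0=(g(\beta_0^\top x_i))_i$, whose entries are bounded below on $[0,T]$. From $Y-\rho=(\sum_j\alpha_j)g_0+O(D)$, we get $|\sum_j\alpha_j|\le C(1+\|\rho\|+D)$. The function $J\nabla V$ is $\alpha$ times a smooth function, so $\|\sum_j(J\nabla V)(\theta_j)\|\le C(|\sum_j\alpha_j|+D)$. With $S=\sum_j\|J(\theta_j)^\top\rho\|^2$, it follows that
$$\tfrac12\tfrac d{dt}\|\rho\|^2\le-S+C\|\rho\|(1+\|\rho\|+D).\tag{12}$$
In particular, $\int S\le C_M$.

Let $\gamma=\rho^\top g_0$. Since $J(\theta_0)^\top\rho=(\gamma,0)$, we have
$$m\gamma^2\le2S+C\|\rho\|^2D,\qquad\|\dot\delta_j\|\le|\gamma|+C_M\|\delta_j\| .$$
Hence $\int|\gamma|\le C_Mm^{-1/2}$, and Grönwall's inequality gives $\max_j\|\delta_j\|\le C_Mm^{-1/4}$.

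**The flow is not stopped early.** A Taylor expansion gives $J(\theta_j)\delta_j=2G(\theta_j)-\alpha_jg_0+O(\|\delta_j\|^3)$. Thus
$$\tfrac12\dot D\le2\rho^\top(Y-\rho)+CD+C_M\big(|\gamma|+m^{-1/4}\big).$$
The first term is at most $\|Y\|^2/2$. So $D\le C$ once $m$ is large enough, depending on $M$. Then (12) gives $\|\rho\|\le C$. Choosing $M$ larger than the sum of these two constants completes the proof. ∎

### D.2 Proof of Theorem 6

For orthonormal inputs, the flow is
$$\dot\alpha_j=\sum_i(\rho_ig_{ij}-\alpha_jv_{ij}),\qquad\dot\mu_{ij}=p_{ij}\big[\rho_i\alpha_j-r_{ij}\big(1+\alpha_j^2(1-p_{ij})\big)\big].\tag{13}$$
Let $H$ be an antiderivative of $r$. Since $r(-\tau)\sim1/\tau$, we have $H(-\infty)=-\infty$. By (6),
$$\frac d{dt}\Big(\frac{\alpha_j^2}2-\sum_iH(\mu_{ij})\Big)=\sum_ip_{ij}\big(r_{ij}^2-\alpha_j^2s_{ij}^2\big).\tag{14}$$
This identity replaces the balancedness law of noise-free networks (Du et al., 2018). Since $F$ decreases, $\rho$ is bounded, $\alpha_j^2v_{ij}\le F(0)$, and $\mu_{ij}\le T_0$ for some $T_0$.

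**Step 1: the residuals become positive.** Take any $t_k\to\infty$. Along a subsequence, $\rho$ converges and each $\mu_{ij}$ converges in $[-\infty,T_0]$. If $\mu_{ij}\to-\infty$, then $(\alpha_jg_{ij})^2\le F(0)z_{ij}\to0$. If $\mu_{ij}$ has a finite limit, then $\alpha_j(t_k)$ is bounded, and we may assume that it converges.

The partial derivatives of $\rho$ are bounded along the flow, because $|\alpha_j|p_{ij}\le\sqrt{F(0)}\,p_{ij}/\sqrt{v_{ij}}$ and $p/\sqrt v$ is bounded. Also, $\int_{t_k}^{t_k+1}\|\dot\theta\|\to0$. So the above convergences are uniform on $[t_k,t_k+1]$. Integrating (13) over this interval shows that every pair with a finite limit satisfies, in the limit,
$$\rho_i\alpha_j=r_{ij}\big(1+\alpha_j^2(1-p_{ij})\big)>0.\tag{15}$$

If the limit of $\rho_i$ were nonpositive, only neurons with $\alpha_j<0$ could contribute to input $i$. This would give $\rho_i\ge Y_i>0$, a contradiction. Hence there is $\delta>0$ such that $\rho_i(t)\ge\delta$ for all $i$ and all large $t$. We consider only such times from now on.

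**Step 2: every output weight becomes positive.** Fix a neuron and drop the index $j$. Since $v/g$ is bounded, there is $\delta'>0$ such that $\dot\alpha\ge\frac\delta2\sum_ig(\mu_i)$ whenever $\alpha\le\delta'$. In particular, once $\alpha\ge\delta'$, this remains true.

Suppose that $\alpha$ never reaches $\delta'$. Then it is increasing and bounded, so $\int g(\mu_1)<\infty$. By (13), $|\frac d{dt}H(\mu_1)|\le Cg(\mu_1)$. Thus $H(\mu_1)$ is bounded, and $\mu_1$ is bounded below. This contradicts $\int g(\mu_1)<\infty$. So $\alpha\ge\delta'$ from some time $t_0$ onward.

**Step 3: the trajectory is bounded.** Let $A(t)=\max_{[t_0,t]}\alpha$. When $\mu_i<0$, equation (13) and the bound $r(\mu_i)<1/|\mu_i|$ give
$$\dot\mu_i\ge p(\mu_i)\,\alpha\,\big[\delta-(1/\delta'+A(t))/|\mu_i|\big].$$
Hence $\mu_i\ge-C(1+A(t))$ on $[t_0,t]$.

Put $A_0=\max\{\alpha(t_0),(r/s)(T_0)\}$. By Lemma 1, the right side of (14) is nonpositive while $\alpha\ge A_0$. If $\alpha(t)>A_0$, integrate (14) from the last time at which $\alpha=A_0$. Since $0<H'\le r(T_0)$ along the trajectory, we obtain $\alpha(t)^2\le C(1+A(t))$. So $A$ is bounded, and so are all the $\mu_i$.

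**Step 4: counting neurons.** Every limit point is now a finite critical point, with $\rho_i>0$ and $\alpha_j>0$, and (15) holds there for all pairs. The right side of (14) also vanishes there. By Lemma 1,
$$1\le\alpha_j\le(r/s)\big(\max_i\mu_{ij}\big).\tag{16}$$
We have $r(0)=\sqrt{2/\pi}<0.8$ and $s(0)=\sqrt{1-2/\pi}>0.6$. If neuron $k$ is inactive on all inputs, then (15) and (16) give
$$\rho_i\le\big(1+r(0)/s(0)\big)r_{ik}<2.4\,r_{ik}\qquad\text{for all }i.\tag{17}$$

Suppose that some neuron $j$ is active, and choose $i$ to maximize $\mu_{ij}$. By (15) and (16), $\rho_i\ge r_{ij}/\alpha_j\ge s_{ij}>0.6$. By (17), every neuron $k$ that is inactive on all inputs has $r_{ik}>1/4$, and hence $\mu_{ik}>-4$. Thus each of the $m$ neurons has mean at least $g(-4)$ on some input. All means are positive, so
$$m\,g(-4)\le\sum_i(Y_i-\rho_i)<\|y\|_1/\sigma^2 .$$
This contradicts assumption (c) with $C=1/g(-4)$.

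Every limit point therefore has $\mu_{ij}<0$ for all pairs, and $0<\rho_i<2$ by (17). Since the trajectory is bounded, the same inequalities hold for all large $t$. They give $f_{w(t)}(x_i)=0$ and $|y_i-\bar f_{w(t)}(x_i)|=\sigma^2\rho_i\le2\sigma^2$. ∎
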